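# Short Proofs of Convergence and Generalization for Subspace Perturbation in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two main guarantees that Zhang et al. [1] state for Subspace Perturbation with Adaptive Sampling (SPAS). First, we show that their generalization bound needs no PAC-Bayes argument. It follows from the AM–GM and triangle inequalities, with one symmetrization step if the risk is empirical. Second, we derive their convergence bound for every horizon from one telescoped inequality, which also improves the rate from $\mathcal O(\log T/\sqrt T)$ to $\mathcal O(1/\sqrt T)$. The printed generalization statement omits some hypotheses. We state them and give counterexamples showing that it can fail without them.

## 1 Introduction

In heterogeneous federated learning, clients train different models on small local datasets. To reduce overfitting, SPAS [1] evaluates each gradient at weights perturbed inside a learned low-dimensional subspace. Its analysis consists of a convergence theorem and a generalization theorem, Theorems 2 and 3 of [1]. We prove both and keep their numbers.

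The longer proof in [1] concerns generalization. It uses a PAC-Bayes inequality, a Gaussian divergence calculation, a case split on the parameter norm, a countable family of priors, and a Taylor expansion. It then adds VC and domain discrepancy terms. It is natural to ask: *how much of this work does the final inequality need?*

Only the last step is needed. The added terms already control the error, so it suffices to check that the other terms are nonnegative.

The contributions are the following.

- We replace the whole PAC-Bayes part of the generalization proof by one application of AM–GM. The $\mathcal O(\log(n+r))$ remainder disappears, and the perturbation may depend on the sample.
- We prove the convergence theorem with a smaller right-hand side, for all $T\ge1$ and without case distinctions.
- We show by example where the printed generalization statement must be qualified.

## 2 Related Work

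**Perturbed Gradient Methods.** The convergence bound in [1] resembles that of Li et al. [2] for random weight perturbation. The shortest related analysis we know is that of Ajalloeian and Stich [3, Sec. 4.1] for biased SGD. Our one-step estimate is theirs, and a deterministic form appears in Adly and Le [4, Lemma 1]. Summing it yields the bound of [1] for $T\ge3$. A second use of the same sum treats all horizons together.

**Generalization and Flatness.** The PAC-Bayes argument in [1] follows Luo et al. [5], who build on McAllester [6], Dziugaite and Roy [7], and Foret et al. [8]. Their bounds have no VC term, so our shortcut does not apply to them.

**Domain Adaptation.** The transfer inequality we use is due to Ben-David et al. [9, 10]. Mansour et al. [11] extended the divergence to general losses, and [12, Corollary 2] is the federated version behind [1]. The sampling estimate uses the symmetrization of Vapnik and Chervonenkis [13]. We reprove both estimates, quoting only the Sauer–Shelah lemma [14].

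## 3 Methodology

### 3.1 Problem Definition

**Local Training.** Fix a client with objective $f:\mathbb R^d\to\mathbb R$ and $f_*=\inf f>-\infty$. Its updates are

$$w_{t+1}=w_t-\eta g_t,\qquad g_t=\nabla f(w_t+\epsilon_t;\xi_t),\qquad t=1,\dots,T.\tag{1}$$

The minibatch $\xi_t$ is fresh, so given the past and $\epsilon_t$, the mean of $g_t$ is $\nabla f(w_t+\epsilon_t)$. Put $\Delta=\mathbb Ef(w_1)-f_*<\infty$.

**Domains.** Let $h_w:\mathcal X\to\mathcal Y$, $w\in\Omega\subseteq\mathbb R^d$, be the hypotheses. The loss is $\rho(h_w(x),y)$, where $\rho$ is a metric with values in $[0,B]$. Write $L_{\mathcal T}$ and $L_{\mathcal T_k}$ for the risks on the global and local domains. Write $\hat L$ for the empirical risk on $n$ independent draws from $\mathcal T$. With $\rho_{w,w'}(x)=\rho(h_w(x),h_{w'}(x))$, set

$$d_{\mathcal H\Delta\mathcal H}=2\sup_{w,w'}\big|\mathbb E_{\mathcal T}\rho_{w,w'}-\mathbb E_{\mathcal T_k}\rho_{w,w'}\big|,\qquad \lambda_k=\inf_w\big(L_{\mathcal T}(w)+L_{\mathcal T_k}(w)\big).$$

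Let $v$ be the VC dimension of the family $\mathcal A$ of sets $\{(x,y):\rho(h_w(x),y)>s\}$, where $w\in\Omega$ and $0\le s<B$. For $\delta\in(0,1)$ and the usual range $1\le v\le2n$, put

$$V=\sqrt{\frac4n\Big(v\log\frac{2en}{v}+\log\frac4\delta\Big)}.$$

For binary classifiers under the 0–1 loss, with $B=1$, these are the standard $\mathcal H\Delta\mathcal H$-divergence and the VC dimension of the hypothesis class. Suprema are assumed measurable.

### 3.2 Subspace Perturbation

SPAS maintains a matrix $U_t\in\mathbb R^{d\times r}$ with orthonormal columns and a vector $\lambda_t$ of positive weights. It samples

$$\epsilon_t=U_tz_t,\qquad z_t\sim\mathcal N\Big(0,\ \sigma_t^2\|g_{t-1}\|^2\,\frac{\operatorname{diag}(\lambda_t)}{\sum_j\lambda_t^{(j)}}\Big).$$

Taking the trace gives the only property needed for convergence:

$$\mathbb E\|\epsilon_t\|^2=\sigma_t^2\,\mathbb E\|g_{t-1}\|^2.\tag{2}$$

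The covariance is motivated by the following fact, which [1] states without proof.

**Theorem 1.** *If $C$ is positive semidefinite and $U^\top U=I$, then $\Sigma^*=U^\top CU$ uniquely minimizes $\|C-U\Sigma U^\top\|_F$.*

Indeed, $U^\top(C-U\Sigma^*U^\top)U=0$, so Pythagoras gives
$$\|C-U\Sigma U^\top\|_F^2=\|C-U\Sigma^*U^\top\|_F^2+\|\Sigma-\Sigma^*\|_F^2.$$

### 3.3 Discussion

The generalization theorem concerns $\epsilon\sim\mathcal N(0,\sigma^2R)$ with $R=U\operatorname{diag}(\lambda)U^\top$. It involves $\beta=\operatorname{tr}R$ and $\alpha=\log\det R$. Since $r<d$, the literal determinant vanishes and the printed bound is trivially true. We use the stronger, finite reading $\alpha=\sum_j\log\lambda^{(j)}$, which matches the $r$-dimensional calculation in [1, Eq. (31)]. Put

$$K(w)=r\log\Big(\frac\beta r+\frac{\|w\|^2}{r\sigma^2}\Big)-\alpha.$$

The printed bound contains $L_{\mathcal T}$, but it is derived from a bound on an empirical risk. We therefore treat both risks. Our $B$ and $\|w\|$ are written $L$ and $\|x\|$ there.

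## 4 Theoretical Analysis

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 2.** *At every $w$, $\mathbb E\|\nabla f(w;\xi)-\nabla f(w)\|^2\le S$.*

**Assumption 3.** *At every $w$, $\mathbb E\|\nabla f(w;\xi)\|^2\le\gamma^2$. The initial gradient $g_0$ obeys the same bound.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\eta=\eta_0/\sqrt T\le1/L$, and $\sigma_t=\sigma_0/\sqrt t$. Then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\eta_0\sqrt T}+\frac{(LS+L^3\sigma_0^2\gamma^2)\eta_0}{\sqrt T}+\frac{L^2\sigma_0^2\gamma^2\log T}{T}.\tag{3}$$

**Theorem 3.** *Let $F$ be $L_{\mathcal T}$ or $\hat L$. If $F=\hat L$ and $B>\sqrt2$, multiply $V$ below by $B/\sqrt2$. Let $\tilde\lambda_1$ be the largest eigenvalue of $\nabla^2F(w)$, and let $\tilde\lambda_1^+=\max\{\tilde\lambda_1,0\}$. With probability at least $1-\delta$, for all $\sigma,U,\lambda$ and all $w\in\Omega$ at which the Hessian exists,*

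$$L_{\mathcal T_k}(w)\le F(w)+\frac{\sigma^2\beta}{2}\tilde\lambda_1^++\frac{B}{2\sqrt n}\sqrt{K(w)+2\log\frac1\delta}+V+d_{\mathcal H\Delta\mathcal H}+\lambda_k.\tag{4}$$

*Moreover, $\tilde\lambda_1^+=\tilde\lambda_1$ if $F$ is the empirical 0–1 risk, or if*

$$F(w+\epsilon)\le F(w)+\epsilon^\top\nabla F(w)+\tfrac12\tilde\lambda_1\|\epsilon\|^2\quad\text{for all }\epsilon\in\operatorname{range}U.\tag{5}$$

Theorem 2 implies [1, Eq. (19)], which has $2LS$ in place of $LS$ and $\log T/\sqrt T$ in place of $\log T/T$.

The printed generalization bound [1, Eq. (20)] is (4) with $\tilde\lambda_1$ in place of $\tilde\lambda_1^+$ and an extra $\mathcal O(\log(n+r))$ under the root. Condition (5) is [1, Eq. (42)], on which the original proof relies. Taking the positive part therefore loses nothing wherever that proof applies. For the empirical 0–1 risk, we obtain the printed bound with no curvature hypothesis.

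## 5 Ablation of the Hypotheses

In these examples $w=(p,q)\in\mathbb R^2$, $r=1$, $U=e_1$, $\lambda=1$ and $\delta=1/2$. Thus $K(w)=\log(1+\|w\|^2/\sigma^2)$. Each failure occurs for any absolute constant in the $\mathcal O(\cdot)$ remainder.

**Sign of the Curvature.** Let $x$ be uniform on $[0,1]$, $y=0$ and $\mathcal T_k=\mathcal T$. Take $h_w(x)=\mathbf 1[x\le e^{-\|w\|^2}]$ with the 0–1 loss, so $v=1$ and $L_{\mathcal T}(w)=e^{-\|w\|^2}$. At $w=0$ we have $\tilde\lambda_1=-2$ and $K=0$. The printed right-hand side is $-\sigma^2$ plus terms independent of $\sigma$, so it is negative for large $\sigma$.

**Triangle Inequality.** Take a single input and the squared loss on $\mathcal Y=[0,1]$, with $h_w=\sin^2p$. Let $y=0$ under $\mathcal T$ and $y=1$ under $\mathcal T_k$. Then $d_{\mathcal H\Delta\mathcal H}=0$, $\lambda_k=1/2$ and $v\le2$. At $w=0$ we have $L_{\mathcal T}=\tilde\lambda_1=K=0$ and $L_{\mathcal T_k}=1$. As $n\to\infty$, the printed bound gives $1\le1/2$. Boundedness of the loss alone is therefore insufficient.

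**Role and Scale of the VC Term.** Let $x$ be uniform on $2n$ points, $y=0$, $\mathcal T_k=\mathcal T$ and $\sigma=1$, with the 0–1 loss. Divide $[0,1)$ into intervals, one for each subset of the points. Let $h_w$ indicate the subset whose interval contains $q\bmod1$. Then $v=2n$ and $d_{\mathcal H\Delta\mathcal H}=\lambda_k=0$.

Given a sample, take $w=(0,q)$ with $q$ interior to the interval of the unsampled points. Then $\hat L$ vanishes near $w$, while $L_{\mathcal T}(w)\ge1/2$ and $K(w)\le\log2$. Neither risk changes under the perturbation. For large $n$, the empirical bound thus fails if $V$ is deleted. Fixing such an $n$ and multiplying the loss by a large $B$ shows that $V$ must also scale with $B$.

The bound without $V$ is the intermediate claim [1, Eq. (45)], which consequently cannot hold uniformly over $\mathbb R^d$. Our proof does not use it. Appendix D gives a valid version.

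## 6 Conclusion

Both SPAS guarantees have short elementary proofs. The convergence bound depends on the perturbation only through its second moment. The generalization bound remains true when its two perturbation terms are deleted. Explaining the observed advantage of covariance-aligned noise will therefore require a different theorem.

---

The appendix has four parts.

- Appendix A: scope of the results.
- Appendix B: convergence.
- Appendix C: generalization.
- Appendix D: a repair of the intermediate bound, not needed for either theorem.

## A Limitations

We do not prove the printed generalization statement for arbitrary bounded losses and negative curvature, because it is false in that generality. The individual estimates below are known, as credited in Sec. 2, and we do not claim to shorten them. The simplification lies in showing that they suffice, and chiefly in removing the PAC-Bayes argument. We know of no earlier proof of the SPAS theorems other than that of [1].

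## B Proof of Theorem 2

*Proof.* Put $D_t=\mathbb Ef(w_t)-f_*$, $G_t=\mathbb E\|\nabla f(w_t)\|^2$ and $\kappa=L^2\sigma_0^2\gamma^2$. Integrating the Lipschitz gradient along a segment gives

$$f(w-h)\le f(w)-\langle\nabla f(w),h\rangle+\tfrac L2\|h\|^2.\tag{6}$$

Let $a=\nabla f(w_t)$ and $b=\nabla f(w_t+\epsilon_t)$. Conditionally, $g_t$ has mean $b$ and second moment at most $\|b\|^2+S$. Also $\mathbb E\|a-b\|^2\le\kappa/t$, by (2) and Assumptions 1 and 3. Taking $h=\eta g_t$ in (6) and using $L\eta\le1$,

$$\tfrac2\eta(D_{t+1}-D_t)\le\mathbb E\big[\|b\|^2-2\langle a,b\rangle\big]+L\eta S\le\frac\kappa t-G_t+L\eta S.\tag{7}$$

Hence, for $0\le m\le T$,

$$\tfrac2\eta D_{m+1}+\sum_{t=1}^mG_t\le M:=\frac{2\Delta}\eta+TL\eta S+\kappa(1+\log T).$$

Both terms on the left are nonnegative, so each is at most $M$. The second gives $\sum_{t\le T}G_t\le M$. The first, together with (6) at $h=\nabla f(w)/L$, gives $G_t\le2LD_t\le L\eta M$. Therefore

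$$\frac1T\sum_{t=1}^TG_t\le\min\Big\{\frac1T,\,L\eta\Big\}M\le\frac{M-\kappa}{T}+L\eta\kappa,$$

which is (3). ∎

*Indexing.* The starting point is called $w_0$ in [1], and its Eq. (28) identifies that point with $w_1$. If $w_1$ is instead one unperturbed step from $w_0$, then (7) with $\kappa=0$ shows that the bound grows by at most $L\eta S/T$. The coefficient $2LS$ in [1] absorbs this.

## C Proof of Theorem 3

*Proof.* **Signs.** By AM–GM,
$$K(w)\ge r\log(\beta/r)-\sum_j\log\lambda^{(j)}\ge0.$$
So both perturbation terms in (4) are nonnegative, and it suffices to prove (4) without them.

For the last assertion of the theorem, suppose $\tilde\lambda_1<0$. Then the right side of (5) tends to $-\infty$ as $\|\epsilon\|\to\infty$, so (5) contradicts $F\ge0$. An empirical 0–1 risk takes finitely many values, so it is locally constant wherever its Hessian exists, and there $\tilde\lambda_1=0$.

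**Transfer.** For any $w,w'\in\Omega$, the triangle inequality gives

$$\begin{aligned}L_{\mathcal T_k}(w)&\le\mathbb E_{\mathcal T_k}\rho_{w,w'}+L_{\mathcal T_k}(w')\\&\le\mathbb E_{\mathcal T}\rho_{w,w'}+\tfrac12d_{\mathcal H\Delta\mathcal H}+L_{\mathcal T_k}(w')\\&\le L_{\mathcal T}(w)+\tfrac12d_{\mathcal H\Delta\mathcal H}+L_{\mathcal T}(w')+L_{\mathcal T_k}(w').\end{aligned}$$

Taking the infimum over $w'$ proves the theorem for $F=L_{\mathcal T}$, the risk printed in [1].

**Sampling (only for $F=\hat L$).** Let $\hat{\mathcal T}$ be the empirical measure of the sample $\zeta_1,\dots,\zeta_n$, and put $Z=\sup_{A\in\mathcal A}(\mathcal T(A)-\hat{\mathcal T}(A))$. Integrating over the level $s\in[0,B)$ gives $L_{\mathcal T}(w)-\hat L(w)\le BZ$ for all $w$.

The Sauer–Shelah lemma states that a family of VC dimension $v\ge1$ has at most $(em/v)^v$ traces on $m\ge v$ points. Take an independent copy $(\zeta_i')$ of the sample and independent uniform signs $s_i$. For $\theta>0$,

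$$\mathbb Ee^{\theta Z}\le\mathbb E\sup_{A\in\mathcal A}\exp\Big(\frac\theta n\sum_is_i\big[\mathbf 1_A(\zeta_i')-\mathbf 1_A(\zeta_i)\big]\Big)\le\Big(\frac{2en}v\Big)^ve^{\theta^2/(2n)}.$$

The first inequality uses Jensen's inequality and the symmetry $\zeta_i\leftrightarrow\zeta_i'$. For the second, condition on both samples, bound the supremum by the sum over traces, and use $\cosh u\le e^{u^2/2}$.

Markov's inequality with $\theta=nV/\sqrt2$ now gives
$$\Pr(Z>V/\sqrt2)\le(2en/v)^ve^{-nV^2/4}=\delta/4.$$
Outside this event, $L_{\mathcal T}\le\hat L+BV/\sqrt2$ on all of $\Omega$. The transfer inequality completes the proof. ∎

## D The Intermediate Bound on a Fixed Subspace

The claim [1, Eq. (45)] can be recovered when the parameters range over a fixed translate of the perturbation subspace. The proof is that of [5–8], shortened by using finitely many priors.

**Proposition 4.** *Let $\Omega=\mathbb R^d$, and allow any loss with values in $[0,B]$. Fix $\sigma,U,\lambda$ and $\bar w\perp\operatorname{range}U$ before sampling. With probability at least $1-\delta$, every $w\in\bar w+\operatorname{range}U$ satisfies*

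$$\mathbb E_\epsilon\big[(L_{\mathcal T}-\hat L)(w+\epsilon)\big]\le\frac B{2\sqrt n}\sqrt{K(w)+2\log\frac1\delta+4\log(5n)}.$$

*Proof.* Scale to $B=1$. For $u\in\mathbb R^r$, let $\phi(u)$ be the positive part of $(L_{\mathcal T}-\hat L)(\bar w+Uu)$. Hoeffding's inequality [15] for a mean of $n$ independent $[0,1]$-valued variables gives $\Pr(\phi(u)>s)\le e^{-2ns^2}$ for $s\ge0$. Since $\phi\le1$, integrating this tail gives $\mathbb Ee^{2n\phi(u)^2}\le1+2n$.

For $0\le j\le4n$, let $P_j=\mathcal N(0,\tau_jI_r)$ with $\tau_j=e^{j/r}\sigma^2\beta/r$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_j\int e^{2n\phi^2}dP_j\le15n^2/\delta.$$

Write $w=\bar w+Ux$ and $Q=\mathcal N(x,\sigma^2\operatorname{diag}\lambda)$. The claim is trivial if $K(w)\ge4n$. Otherwise, AM–GM and $\|x\|\le\|w\|$ give
$$j:=\Big\lceil r\log\Big(1+\frac{\|x\|^2}{\sigma^2\beta}\Big)\Big\rceil\le\lceil K(w)\rceil\le4n.$$
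For this $j$,
$$2\,\mathrm{KL}(Q\|P_j)=\frac{\sigma^2\beta+\|x\|^2}{\tau_j}-r+r\log\frac{\tau_j}{\sigma^2}-\alpha\le K(w)+1.$$
Two applications of Jensen's inequality yield
$$2n\Big(\int\phi\,dQ\Big)^2\le\int2n\phi^2\,dQ\le\mathrm{KL}(Q\|P_j)+\log\int e^{2n\phi^2}dP_j.$$
The claim follows because $15\sqrt e<25$. ∎

Combining this with (5) and the assumption $L_{\mathcal T}(w)\le\mathbb E_\epsilon L_{\mathcal T}(w+\epsilon)$, both used in [1], gives [1, Eq. (45)] on the fixed translate.
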